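\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{result}{Result}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\epr}{r_{\max}}
\newcommand{\pfail}{p_{\mathrm{fail}}}
\newcommand{\pluseq}{\mathrel{+}=}

\begin{document}

\title{Bidirectional PageRank Estimation: Worst-Case Guarantees by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lofgren, Banerjee and Goel that, in an undirected graph, the Personalized PageRank of a target of degree $d_t$ can be estimated down to a threshold $\delta$ in time proportional to $\sqrt{d_t/\delta}$. We write the desired value as a linear expression in the entries of one PageRank vector, substitute the defining equation for any entry whose coefficient is large, and sample what remains. The only imported result is one Chernoff bound. In particular, the bound does not need the reversibility of random walks. With one more line of algebra, the same proof covers the original \texttt{Undirected-BiPPR} algorithm, with its original parameters and a smaller additive error.
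\end{abstract}

\section{Introduction}

Personalized PageRank (PPR)~\cite{page} scores the nodes of a graph by their proximity to a source. Let $A$ be the adjacency matrix, $D$ the diagonal matrix of the degrees $d_v$, and $\alpha\in(0,1)$ the teleport probability. The PPR vector of a source distribution $\sigma$ is the row vector defined by
\begin{equation}\label{eq:pr}
\pi_\sigma=\alpha\sigma+(1-\alpha)\,\pi_\sigma D^{-1}A .
\end{equation}
A single source node $s$ corresponds to the unit vector $\sigma=e_s$. Iterating Eqn.~\eqref{eq:pr} gives $\pi_\sigma=\sum_{k\ge0}\alpha(1-\alpha)^k\sigma(D^{-1}A)^k$. We can therefore sample from $\pi_\sigma$ in expected time $O(1/\alpha)$, by taking the endpoint of a random walk that starts from $\sigma$ and halts with probability $\alpha$ before each step.

Sampling alone needs about $1/\delta$ walks to detect a score $\pi_\sigma[t]$ of size $\delta$. Lofgren, Banerjee and Goel~\cite{lbg} showed that on undirected graphs, time about $\sqrt{d_t/\delta}$ suffices for every source and target. Here we derive their theorem directly from Eqn.~\eqref{eq:pr}.

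\subsection{Our Contribution}

We analyze one procedure, \texttt{Substitute}, which can be started in two ways. The \emph{direct start} is a tautology. The \emph{reversed start} makes the procedure identical to the \texttt{Undirected-BiPPR} algorithm of~\cite{lbg}. Both have the following guarantees.

\begin{result}[See Theorem~\ref{thm:acc} in Section~\ref{sec:main}]
The estimate $\widehat\pi$ of $\pi_\sigma[t]$ is unbiased, and $|\widehat\pi-\pi_\sigma[t]|<\epsilon\max\{\pi_\sigma[t],\delta\}$ with probability greater than $1-\pfail$.
\end{result}

\begin{result}[See Theorem~\ref{thm:time} in Section~\ref{sec:main}]
For every undirected graph, source and target, the expected running time is $O\bigl(\frac{1}{\alpha\epsilon}\sqrt{d_t\ln(2/\pfail)/\delta}\bigr)$.
\end{result}

These contain Theorems 1 and 2 of~\cite{lbg}, where $\alpha$ is a constant and the error bound is the larger quantity $\max\{\epsilon\pi_\sigma[t],2e\delta\}$. The contribution is the proof, which is simpler in three respects.
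\begin{itemize}
\item It involves one PageRank vector at a time. A push replaces one side of Eqn.~\eqref{eq:pr} by the other, so its correctness needs no lemma relating the PPR vectors of different sources.
\item With the direct start, it uses no symmetry of PPR. Undirectedness serves only to count the terms of an equation. For \texttt{Undirected-BiPPR}, symmetry enters once, before the algorithm begins, and is proved in a line.
\item It treats large and small scores together, with one tail bound.
\end{itemize}

\subsection{Existing Approaches to the Worst-Case Bound}

\noindent\textbf{Forward Push}: The proof in~\cite{lbg} imports the invariant $\pi_s=p+\sum_v r[v]\pi_v$ from Andersen, Chung and Lang~\cite{acl}, where $\pi_v$ abbreviates $\pi_{e_v}$. This invariant rests on a second recurrence, which expresses $\pi_u$ through the PPR vectors of the neighbors of $u$. The proof then transforms every term by the symmetry $d_v\pi_v[t]=d_t\pi_t[v]$, obtained by reversing paths, and applies two different Chernoff bounds in two cases. It bounds the work by the decreasing-sum argument of~\cite{acl}, which we keep. Cui, Wei and Yang~\cite{cwy} use this estimator with a faster push routine to improve the dependence on $\alpha$. They work with the error measure of Result~1, at constant success probability.

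\smallskip
\noindent\textbf{Backward Push}: The \texttt{Bidirectional-PPR} estimator~\cite{bippr} combines the backward push of Andersen et al.~\cite{contrib} with walks from the source. Up to scaling, it is our procedure with the direct start, and Eqn.~\eqref{eq:expr} below is then its known invariant. Bertram and Jensen~\cite[Section 2.3]{bj} record that backward push has worst-case cost proportional to $d_t$ on undirected graphs, which gives a second route to the bound. They derive this from a cost bound in terms of $\sum_u d_u\pi_u[t]$ (see~\cite{lg}) and the symmetry lemma. We need neither.

\smallskip
\noindent\textbf{Linear Systems}: Closest in spirit is the work of Kwok, Wei and Yang~\cite{kwy}. They treat the two pushes as one primitive for diagonally dominant systems, including the degree-normalized PageRank system used below, and bound its cost without assuming symmetry. Their analysis passes through a truncated Neumann series, and their general bidirectional bounds carry extra logarithmic factors. Expanding the score of a target in terms of other scores, and sampling those, also underlies the subgraph estimators of Bressan, Peserico and Pretto~\cite{bpp}.

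\section{PageRank Estimation in Undirected Graphs}
\label{sec:main}

\subsection{Preliminaries}

Let $G$ be a simple undirected graph with $n$ nodes, $m$ edges and no isolated node, and let $\mathcal N(u)$ be the set of neighbors of $u$. Fix a source distribution $\sigma$, a target $t$, and parameters $\epsilon,\delta\in(0,1]$ and $\pfail\in(0,1)$. Put $c=3\ln(2/\pfail)$.

We measure time as in~\cite{lbg}. Arithmetic, random choices, and accesses to the graph or to a sparse vector have unit cost, and loading $\sigma$ is not charged. Time bounds are worst-case over the input and in expectation over the lengths of the walks.

We use the following Chernoff bound~\cite[Theorem 1.1]{dp}. If $Y$ is a finite sum of independent random variables with values in $[0,b]$, and $\mu=\EE[Y]>0$, then for $0<\epsilon\le1$,
\begin{equation}\label{eq:chernoff}
\PP\bigl[\,|Y-\mu|\ge\epsilon\mu\,\bigr]\le e^{-\epsilon^2\mu/(3b)}+e^{-\epsilon^2\mu/(2b)}<2e^{-\epsilon^2\mu/(3b)} .
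\end{equation}

\subsection{A Linear Expression for PPR}

Let $\nu$ be the distribution from which our walks will leave, and put $y[v]=\pi_\nu[v]/d_v$. Coordinate $u$ of the definition of $\pi_\nu$ reads
\begin{equation}\label{eq:rule}
d_u\,y[u]=\alpha\,\nu[u]+(1-\alpha)\sum_{v\in\mathcal N(u)}y[v].
\end{equation}
We regard the $y[v]$ as unknowns, and hold the desired score in the form
\begin{equation}\label{eq:expr}
\pi_\sigma[t]=a+\sum_v r[v]\,y[v],
\end{equation}
with known numbers $a\ge0$ and $r[v]\ge0$. Either of the following choices gives such an expression, with $a=0$ and $\sum_v r[v]=d_t$.

\smallskip
\noindent\textbf{Direct start}: $\nu=\sigma$ and $r=d_te_t$. Then Eqn.~\eqref{eq:expr} is the definition of $y[t]$.

\smallskip
\noindent\textbf{Reversed start}: $\nu=e_t$ and $r=d_t\sigma$. Let $x=\pi_\sigma D^{-1}$, and let $M$ be the symmetric matrix $(D-(1-\alpha)A)/\alpha$. Eqn.~\eqref{eq:pr} says that $xM=\sigma$ and $yM=e_t$, so
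\[
x[t]=x(yM)^{\top}=(xM)y^{\top}=\sigma y^{\top}.
\]
Multiplying by $d_t$ gives Eqn.~\eqref{eq:expr}.

\subsection{The \texttt{Substitute} Algorithm}

While some unknown in Eqn.~\eqref{eq:expr} has a large coefficient, Algorithm~\ref{alg} substitutes Eqn.~\eqref{eq:rule} for it. It then estimates the remaining sum by sampling.

\begin{algorithm}[ht]
\caption{\texttt{Substitute}$(\nu,r,\epr)$}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE either start $(\nu,r)$, and a parameter $\epr>0$
\STATE Set $a=0$, \ $\tau=d_t\epr$, \ $w=\lceil c\tau/(\epsilon^2\delta)\rceil$
\WHILE{some node $u$ has $r[u]>\tau d_u$}
\STATE Set $q=r[u]/d_u$, and then $r[u]=0$
\STATE $a\pluseq\alpha q\,\nu[u]$
\STATE $r[v]\pluseq(1-\alpha)q$ for each $v\in\mathcal N(u)$
\ENDWHILE
\STATE Draw $V_1,\dots,V_w$ independently from $\pi_\nu$ by random walks
\RETURN $\widehat\pi=a+\frac1w\sum_{i=1}^w r[V_i]/d_{V_i}$
\end{algorithmic}
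\end{algorithm}

With the reversed start, this is \texttt{Undirected-BiPPR} step for step. In the notation of~\cite{lbg}, the vector $r/d_t$ is the residual $r_s$, and the loop is forward push with threshold $\epr$. The number $a$ changes only when $u=t$, and then grows by $\alpha r_s[t]$, so it equals $p_s[t]$. The $w$ samples are $d_tr_s[V_i]/d_{V_i}$ with $V_i\sim\pi_t$.\footnote{We follow the text and proof of~\cite{lbg}. Its pseudocode omits the factor $d_t$ in the samples.}

\subsection{Analyzing the Performance of \texttt{Substitute}}

Both theorems hold for both starts. The proof of the second, which does not use the first, also shows that the loop halts.

\medskip
\noindent\textbf{Accuracy Analysis}: To avoid a separate case for small scores, we use the standard device of padding a sum with constants.

\begin{theorem}\label{thm:acc}
For every $\epr>0$, we have $\EE[\widehat\pi]=\pi_\sigma[t]$, and with probability greater than $1-\pfail$,
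\[
|\widehat\pi-\pi_\sigma[t]|<\epsilon\max\{\pi_\sigma[t],\delta\}.
\]
\end{theorem}

\begin{proof}
An iteration replaces the term $r[u]y[u]=q\,d_uy[u]$ by $q$ times the right side of Eqn.~\eqref{eq:rule}. Hence Eqn.~\eqref{eq:expr} still holds when the loop ends. Since $\EE\bigl[r[V_i]/d_{V_i}\bigr]=\sum_v r[v]y[v]$, it says that $\EE[\widehat\pi]=\pi_\sigma[t]$.

Let $\mu=\max\{\pi_\sigma[t],\delta\}$ and $b=\epsilon^2\delta/c$. The variable $Y=\widehat\pi+(\mu-\pi_\sigma[t])$ has mean $\mu$. It is a nonnegative constant plus $w$ independent terms, each of which lies in $[0,\tau/w]\subseteq[0,b]$ by the stopping rule. Cut the constant into pieces of size at most $b$. Then Eqn.~\eqref{eq:chernoff} applies, and
\[
\PP\bigl[\,|\widehat\pi-\pi_\sigma[t]|\ge\epsilon\mu\,\bigr]
=\PP\bigl[\,|Y-\mu|\ge\epsilon\mu\,\bigr]
<2e^{-c\mu/(3\delta)}\le\pfail.\quad\square
\]
\end{proof}

\noindent\textbf{Running Time Analysis}: Following~\cite{acl}, we charge the work to the decrease of a nonnegative sum.

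\begin{theorem}\label{thm:time}
The expected running time is $O\bigl((1/\epr+w)/\alpha\bigr)$. For $\epr=\epsilon\sqrt{\delta/(cd_t)}$, or any value within a constant factor of it, this is
\[
O\left(\frac{\sqrt{\ln(2/\pfail)}}{\alpha\,\epsilon}\sqrt{\frac{d_t}{\delta}}\right).
\]
\end{theorem}

\begin{proof}
Keep the nodes that satisfy the loop condition in a list, updated whenever an entry of $r$ changes. An iteration at $u$ then takes time $O(d_u)$. It removes $qd_u$ from $\sum_v r[v]$ and adds back $d_u$ terms equal to $(1-\alpha)q$, a net decrease of $\alpha qd_u>\alpha\tau d_u$. The sum starts at $d_t$ and stays nonnegative, so the loop takes time $O(d_t/(\alpha\tau))=O(1/(\alpha\epr))$. The walks take expected time $O(w/\alpha)$.

Finally, let $K=\sqrt{cd_t/\delta}/\epsilon\ge1$. Then $w=\lceil K^2\epr\rceil$, so $\epr=\Theta(1/K)$ makes both $1/\epr$ and $w$ equal to $O(K)$.\quad$\square$
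\end{proof}

Taking $\delta=d_t/m$ and $\pfail=1/n$ gives Corollary 1 of~\cite{lbg}.

\begin{corollary}
A score $\pi_\sigma[t]\ge d_t/m$ can be estimated to relative error $\epsilon$, with failure probability below $1/n$, in expected time $O\bigl(\sqrt{m\log n}/(\alpha\epsilon)\bigr)$.
\end{corollary}

\section{Extension to Weighted and Eulerian Graphs}

\noindent\textbf{Weighted Graphs}: Suppose that the edges have symmetric weights $A_{uv}\ge1$, that $d_u=\sum_vA_{uv}$, and that a step of the walk can be sampled in constant time. Insert the factor $A_{vu}$ in the sum in Eqn.~\eqref{eq:rule} and in line 5 of Algorithm~\ref{alg}. An iteration still takes time $O(d_u)$ and lowers $\sum_v r[v]$ by $\alpha qd_u$. Both theorems therefore hold for both starts.

\smallskip
\noindent\textbf{Eulerian Graphs}: Suppose that $G$ is directed and that every node $u$ has in-degree and out-degree $d_u$, a setting also studied in~\cite{kwy}. Let $\mathcal N(u)$ be the list of in-neighbors of $u$, which we assume is accessible. Then Eqn.~\eqref{eq:rule} holds and its sum has $d_u$ terms, so both proofs apply unchanged to the direct start. The symmetry $d_s\pi_s[t]=d_t\pi_t[s]$ fails in this setting: on a directed triangle with an arc from $s$ to $t$, we have $\pi_t[s]=(1-\alpha)\pi_s[t]$. Thus the proof for the direct start does not rely on that symmetry even implicitly.

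\section{Conclusion}

The worst-case bound of Lofgren, Banerjee and Goel follows from two facts about substituting the PageRank equation into a linear expression: the value does not change, and the sum of the coefficients falls in proportion to the work done. Reversibility only supplies a second expression from which to start, and that start is \texttt{Undirected-BiPPR}.

\end{document}
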